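# A Short Convergence Proof for a Subspace Minimization Conjugate Gradient Method for Solvable Monotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Song and Liu proposed a subspace minimization conjugate gradient (SMCG) method for monotone equations with convex constraints. We give a short proof of their global convergence theorem, in a stronger form: if the mapping is continuous and monotone and a solution exists, then every infinite sequence generated by the method converges to a solution. The proof needs neither a sufficient descent estimate nor an estimate for the length of the search direction. Both are replaced by the observation that the direction is unchanged when the secant pair is rescaled. We also show by a planar example that the linear rate stated for the method does not follow from the stated assumptions.

**Keywords:** monotone equations; subspace minimization; projection method; global convergence; scale invariance

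**MSC:** 90C06; 65K05

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be non-empty, closed and convex. This paper concerns the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

in which $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$\langle F(x)-F(y),x-y\rangle\ge 0\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

We write $\Omega^*$ for the solution set of (1).

Many methods for (1) combine a cheap search direction with the hyperplane projection of Solodov and Svaiter [1]. Song and Liu [2] used the SMCG direction of Yuan and Stoer [3], with a curvature estimate due to Dai and Kou [4]. Their main result [2, Theorem 1] is that $\liminf_k\|F(x_k)\|=0$ when (1) is solvable. Their proof first derives the two uniform estimates

$$F(x_k)^Td_k\le -c_1\|F(x_k)\|^2,\qquad \|d_k\|\le c_2\|F(x_k)\| \tag{3}$$

for the direction $d_k$. It then shows that the stepsizes would tend to zero if the theorem failed, and passes to the limit at the last rejected trial point.

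This is the usual route. Ou and Li [5] gave a unified analysis of such projection methods. Jin et al. [6] stated a special case of that framework with (3) as its hypothesis, and obtained convergence of the whole sequence for an accelerated variant. Hamiss et al. [7] followed the same route for spectral directions. Kimiaei et al. [8] enforced angle and length conditions by modifying the direction, and assumed Lipschitz continuity. None of these results removes the need to establish bounds such as (3) for the SMCG direction, and this is the computational part of [2] (Lemmas 1 and 4 there).

The proof below does without (3). The SMCG direction is a continuous function of the residual and the secant pair $(s,y)$, and it is invariant under $(s,y)\mapsto(ts,ty)$. After the normalization $s^Ty=1$, all pairs used by the method lie in one compact set. It is therefore enough to know the *sign* of $F(x_k)^Td_k$, which comes from a positive definite $2\times2$ matrix. A restart is a special value of the same function, so the limit argument has no cases.

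To our knowledge, this normalization argument is new for the method. The other ingredients are classical. The distance inequality in Lemma 2 is that of [1], in the relaxed form used in [2]. Arguing by compactness and continuity of the iteration is in the spirit of Zangwill [9]. Testing one fixed trial step near a non-solution is a standard device for Armijo-type rules; see Polak [10]. Everything we use from these sources is proved below.

Section 2 recalls the method and gives the properties of its direction. Section 3 proves global convergence and examines the rate claimed in [2]. Section 4 concludes.

## 2. The SMCG Method and Its Search Direction

### 2.1. The Method of Song and Liu

On the set $U=\{(g,s,y)\in(\mathbb R^n)^3: g\ne0,\ s^Ty>0\}$, define

$$D(g,s,y)=\frac{\big(g^Ty\,g^Ts-s^Ty\,\|g\|^2\big)g+\big(g^Ty\,\|g\|^2-\tau\, g^Ts\big)s}{\tau\, s^Ty-(g^Ty)^2},\qquad \tau=\frac{3\|g\|^2\|y\|^2}{2s^Ty}. \tag{4}$$

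Fix $r,\xi_1>0$, and put $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k+rs_k$. By (2),

$$s_k^Ty_k\ge r\|s_k\|^2. \tag{5}$$

The direction of [2, (9) and (10)] is

$$d_k=\begin{cases}D(F_k,s_{k-1},y_{k-1}),&\text{if }k\ge1\text{ and }s_{k-1}^Ty_{k-1}\ge\xi_1\|y_{k-1}\|^2,\\ -F_k,&\text{otherwise.}\end{cases} \tag{6}$$

We express the line search through the continuous function

$$\varphi(x,d,t)=-\langle F(x+td),d\rangle-\sigma t\,\|F(x+td)\|\,\|d\|^2,$$

and denote the Euclidean projection onto $\Omega$ by $P_\Omega$.

**Algorithm 1** (Song and Liu [2])

- **Step 0.** Take $x_0\in\mathbb R^n$, $\varepsilon\ge0$, $\sigma,\xi,\rho\in(0,1)$ and $\kappa\in(0,2)$. Let $k=0$.
- **Step 1.** Stop if $\|F_k\|\le\varepsilon$. Otherwise form $d_k$ from (6).
- **Step 2.** Let $\alpha_k$ be the largest $t\in\{\xi,\xi\rho,\xi\rho^2,\dots\}$ with $\varphi(x_k,d_k,t)\ge0$, and let $z_k=x_k+\alpha_kd_k$.
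- **Step 3.** Stop at $z_k$ if $z_k\in\Omega$ and $\|F(z_k)\|\le\varepsilon$. Otherwise let
$$x_{k+1}=P_\Omega\big[x_k-\kappa\lambda_kF(z_k)\big],\qquad \lambda_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}.$$
- **Step 4.** Increase $k$ by one and return to Step 1.

As in [2], the convergence theorem concerns infinite runs. In such a run, $F_k\neq0$ and $F(z_k)\ne0$ for all $k$; see also Remark 2.

### 2.2. Properties of the Search Direction

**Lemma 1.** *The map $D$ is well defined and continuous on $U$. For $(g,s,y)\in U$ and $t>0$,*

$$g^TD(g,s,y)<0,\qquad D(g,ts,ty)=D(g,s,y),\qquad D(g,g,g)=-g.$$

**Proof.** Let

$$M=\begin{pmatrix}\tau&g^Ty\\ g^Ty&s^Ty\end{pmatrix},\qquad b=\begin{pmatrix}\|g\|^2\\ g^Ts\end{pmatrix}\neq0 .$$

The denominator of $D$ is $\det M=\frac32\|g\|^2\|y\|^2-(g^Ty)^2$, which is positive by the Cauchy–Schwarz inequality. Hence $D$ is continuous and, as $s^Ty>0$, $M$ is positive definite. Formula (4) is Cramer's rule for $D=-[\,g\ \ s\,]M^{-1}b$, so $g^TD=-b^TM^{-1}b<0$.

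Replacing $(s,y)$ by $(ts,ty)$ fixes $\tau$ and multiplies both the numerator and the denominator of $D$ by $t^2$. For $s=y=g$, the numerator is $-\frac12\|g\|^4g$ and the denominator is $\frac12\|g\|^4$. □

## 3. Convergence Analysis

### 3.1. Global Convergence

We work under the two assumptions of [2, Section 3.1].

**Assumption 1.** *The set $\Omega^*$ is non-empty.*

**Assumption 2.** *$F$ is continuous and satisfies (2).*

**Lemma 2.** *Under Assumptions 1 and 2, each projection in Step 3 satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\kappa(2-\kappa)\sigma^2\|\alpha_kd_k\|^4\qquad\text{for all }x^*\in\Omega^*. \tag{7}$$

**Proof.** Let $e=F(z_k)/\|F(z_k)\|$ and $h=\langle e,x_k-z_k\rangle$, so that $\lambda_kF(z_k)=he$. Step 2 gives $h\ge\sigma\|\alpha_kd_k\|^2$. Monotonicity gives $\langle e,z_k-x^*\rangle\ge0$, that is, $\langle e,x_k-x^*\rangle\ge h$. Since $P_\Omega$ is non-expansive and fixes $x^*$,

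$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\kappa he\|^2\le\|x_k-x^*\|^2-\kappa(2-\kappa)h^2.\qquad\square$$

In particular, the method never leaves the domain of $D$. Indeed, $d_k\ne0$ implies $s_k\ne0$ by (7), and hence $s_k^Ty_k>0$ by (5). Unless the method stops, $d_{k+1}$ is then defined and non-zero by Lemma 1. The induction starts from $d_0=-F_0$.

**Theorem 1.** *Under Assumptions 1 and 2, every infinite sequence $\{x_k\}$ generated by Algorithm 1 converges to a point of $\Omega^*$. In particular, $\|F_k\|\to0$.*

**Proof.** By (7), $\{x_k\}$ is bounded and $\alpha_kd_k\to0$.

In the first case of (6), let $(p_k,q_k)=(s_{k-1},y_{k-1})/\sqrt{s_{k-1}^Ty_{k-1}}$. Then $\|p_k\|^2\le1/r$ by (5), and $\|q_k\|^2\le1/\xi_1$ by (6). In the second case, let $p_k=q_k=F_k/\|F_k\|$. Thus $\{(p_k,q_k)\}$ is bounded and, by Lemma 1,

$$d_k=D(F_k,p_k,q_k),\qquad p_k^Tq_k=1\qquad\text{for all }k.$$

Take a subsequence along which $(x_k,p_k,q_k)\to(\bar x,\bar p,\bar q)$. Then $\bar x\in\Omega$ and $\bar p^T\bar q=1$.

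Suppose that $F(\bar x)\ne0$. By Lemma 1, along the subsequence $d_k\to\bar d=D(F(\bar x),\bar p,\bar q)$, and

$$\varphi(\bar x,\bar d,0)=-F(\bar x)^T\bar d>0 .$$

By continuity, we can fix a trial step $t=\xi\rho^i$ with $\varphi(\bar x,\bar d,t)>0$. For all large $k$ in the subsequence, $\varphi(x_k,d_k,t)>0$, and so $\alpha_k\ge t$. Since $\bar d\ne0$, this contradicts $\alpha_kd_k\to0$.

Hence $\bar x\in\Omega^*$. By (7), $\|x_k-\bar x\|$ is non-increasing. It tends to zero along a subsequence, so $x_k\to\bar x$. □

**Remark 1.** The statement of [2, Theorem 1] names only Assumption 2, but its proof uses Assumption 1 through [2, Lemma 3]. Assumption 1 cannot be dropped, as a non-zero constant mapping on $\Omega=\mathbb R^n$ shows.

**Remark 2.** Step 2 always terminates, because $\varphi(x_k,d_k,0)>0$. The only possible breakdown of Algorithm 1 is that $F(z_k)=0$ with $z_k\notin\Omega$, which leaves $\lambda_k$ undefined. Requiring $\varphi>0$ instead of $\varphi\ge0$ in Step 2 excludes this, and the proofs above apply to that variant word for word. Under Assumptions 1 and 2, the variant therefore stops after finitely many iterations whenever $\varepsilon>0$.

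### 3.2. On the R-Linear Convergence Rate

Song and Liu also consider the following error bound.

**Assumption 3.** *For each $x^*\in\Omega^*$, there are $\omega\in(0,1)$ and $\delta>0$ such that $\omega\operatorname{dist}(x,\Omega^*)\le\|F(x)\|^2$ whenever $x\in\Omega$ and $\|x-x^*\|\le\delta$.*

Their Theorem 2 asserts that, under this additional assumption, $\operatorname{dist}(x_k,\Omega^*)$ converges Q-linearly and $\{x_k\}$ converges R-linearly. The argument uses the factor $1-\sigma^2\omega^2\alpha_k^4C^4$, with $C$ a constant, and this factor tends to $1$ if $\alpha_k\to0$. The next result shows that the gap cannot be closed. It plays no part in the proof of Theorem 1.

**Proposition 1.** *Let*

$$\Omega=\{(u,v)\in\mathbb R^2:v\ge u^2\},\qquad F(u,v)=\big(0,\ \operatorname{sgn}(v)|v|^{1/4}\big).$$

*Then $\Omega^*=\{0\}$ and Assumptions 1–3 hold. Take $\varepsilon=0$ and any admissible values of the other parameters. For all but countably many sufficiently small $u_0>0$, Algorithm 1 started at $x_0=(u_0,u_0^2)$ generates an infinite sequence with $\|x_{k+1}\|/\|x_k\|\to1$. Its convergence is thus neither Q-linear nor R-linear.*

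**Proof.** Assumptions 1 and 2 and the equality $\Omega^*=\{0\}$ are clear. If $x=(u,v)\in\Omega$ and $\|x\|\le1$, then $\|x\|^2\le v+v^2\le2v=2\|F(x)\|^4$. So Assumption 3 holds with $\omega=1/\sqrt2$ and $\delta=1$.

Let $0<u_0\le\frac12$ satisfy $4\sqrt{u_0}\,(r+1/\xi_1)<1$. We show by induction that, as long as no breakdown occurs,

$$x_k=(u_k,u_k^2),\qquad 0<u_k\le u_0,\qquad d_k=-F_k=(0,-\sqrt{u_k}).$$

This holds for $k=0$. Assume it for $k$, and write $u=u_k$. Then $z_k=(u,u^2-\alpha_k\sqrt u)\notin\Omega$, and Step 2 forces $\alpha_k\sqrt u\le u^2$. A breakdown occurs exactly when equality holds. Otherwise $x_{k+1}$ is the projection of the exterior point $(u,u^2-\kappa\alpha_k\sqrt u)$, so it is a boundary point $(w,w^2)$. The outward normal there is $(2w,-1)$, which gives

$$u=w(1+2\theta),\qquad \theta=w^2-u^2+\kappa\alpha_k\sqrt u>0. \tag{8}$$

Hence $0<w<u$ and $\theta<\kappa u^2<2u^2$. With $u_{k+1}=w$, we obtain

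$$1<u_k/u_{k+1}<1+4u_k^2. \tag{9}$$

Moreover, $\|s_k\|\le(u-w)(1+u+w)\le2(u-w)$, so

$$\|F_{k+1}-F_k\|=\sqrt u-\sqrt w\ge\frac{u-w}{2\sqrt{u_0}}\ge\frac{\|s_k\|}{4\sqrt{u_0}}>\Big(r+\frac1{\xi_1}\Big)\|s_k\|.$$

It follows that $\xi_1\|y_k\|>\|s_k\|$, and therefore $s_k^Ty_k\le\|s_k\|\|y_k\|<\xi_1\|y_k\|^2$. Thus $d_{k+1}=-F_{k+1}$, which completes the induction.

A breakdown at iteration $k$ requires $u_k^{3/2}$ to lie in the countable set $\{\xi\rho^i\}_{i\ge0}$. For given $w>0$ and $\alpha_k$, relation (8) is a quartic equation in $\sqrt u$. Each value of $u_{k+1}$ therefore has only countably many possible predecessors. Consequently, only countably many $u_0$ lead to a breakdown.

For every other $u_0$, the run is infinite, and $u_k\to0$ by Theorem 1. Since $\|x_k\|=u_k\sqrt{1+u_k^2}$, inequality (9) yields $\|x_{k+1}\|/\|x_k\|\to1$. Hence also $\|x_k\|^{1/k}\to1$. □

## 4. Conclusions

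For a continuous monotone mapping and a solvable problem, every infinite run of the SMCG method of Song and Liu converges to a solution. The proof uses the positive definiteness of one $2\times2$ matrix, the scale invariance of the direction, and the usual distance inequality. It is qualitative and does not supply the constants in (3). The linear rate stated in [2] fails under Assumptions 1–3, so a linear convergence theorem for this method needs different or additional hypotheses.
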